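# NO SPURIOUS LOCAL MINIMA IN FOUR DIMENSIONS FOR COMMON-LINES LEAST SQUARES WITH UNIFORM VIEWS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The orientations of $N$ cryo-electron microscopy images can be estimated by minimizing the squared mismatch of their common lines. This problem is not convex, and its semidefinite relaxation amounts to placing the image planes in a space of dimension $2N$ instead of three. We ask how many dimensions are really needed, and show that four suffice. We assume that the orientations are independent and uniform, and that each common line is independently correct with probability $p$ and otherwise uniformly random. With probability tending to one as $N\to\infty$, the following holds in every dimension $d\ge4$. If $p\ge C/\sqrt N$, every second-order critical point has mean squared error $O(1/(p^2N))$. If $p\ge C\sqrt{\log N/N}$, every such point is three-dimensional and is the global minimizer of the original problem. For $d=3$ we obtain the same conclusions only for second-order critical points that are not flattened, or whose agreement with the data is at least about 91% of the optimum. For non-uniform views that are not nearly coplanar, we prove an error bound in a dimension independent of $N$.

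**Key words.** Cryo-electron microscopy, common lines, nonconvex optimization, Burer–Monteiro factorization, Stiefel manifold, rotation group SO(3).

## 1. Introduction.

In single particle cryo-electron microscopy (cryo-EM), a molecule is reconstructed from noisy projection images whose orientations are unknown. The Fourier transform of each image is a central plane of the Fourier transform of the molecule, so any two images share a line. Three images and their common lines fix a coordinate system up to handedness [2]. At realistic noise levels many detected lines are wrong, and one would rather fit all of them together.

Penczek et al. [3] proposed minimizing a global discrepancy over all orientations. Singer and Shkolnisky [1] considered the least squares discrepancy and, regarding its minimization over rotations as intractable, replaced it by an eigenvector problem and by a semidefinite program (SDP). Their analysis places the threshold of the eigenvector method at a detection rate of order $1/\sqrt N$. It relies on the spectrum of an integral operator, computed by Hadani and Singer [4]. Wang et al. [5] later developed more robust convex relaxations.

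The least squares problem arranges $N$ planes in $\mathbb R^3$, and the SDP is the same problem for planes in $\mathbb R^{2N}$. In this paper we ask at which dimension $d$ between these two the problem loses any false local minima. In optimization, the intermediate problems are called Burer–Monteiro factorizations [6].

For almost every cost matrix, second-order critical points of such a factorization are optimal once $d(d+1)/2>3N$ [7]. The order $\sqrt N$ cannot be lowered for general costs [8]. For fixed $d$, the optimal value is approximated with a relative error of order $1/d$ [9]. Much smaller dimensions suffice for group synchronization [10, 11, 12, 13, 14]. There, however, the unknown blocks are square orthogonal matrices, and the proofs use a change of variables that makes them all equal. Here the blocks are $3\times2$ and span different planes, so those theorems do not apply. In particular, there are critical points at which all planes collapse onto one.

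The closest geometric analogue is the recovery of points from all their pairwise distances. One extra dimension was conjectured to suffice there [15], and the best bound we know roughly doubles the dimension [16]. We know of no earlier theorem that excludes spurious local minima for common lines in any dimension independent of $N$.

In Section 2 we state our main result: in the probabilistic model of [1], one extra dimension suffices. In Section 3 we collect the optimality conditions and the spectral facts that we need.

In Section 4, the main part of the proof, we show that every second-order critical point is near the truth. As in [10, 11, 12], we test the Hessian in directions built from the true solution. The new ingredients are a weighting of these directions by the inverse Lagrange multipliers, and inequalities that control the collapse of each coordinate separately.

In Section 5 we derive the error bound and uniqueness, using the leave-one-out idea of Zhong and Boumal [17]. In Section 6 we treat non-uniform viewing directions in a larger dimension.

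## 2. The self consistency error in $d$ dimensions.

Let $R_1,\dots,R_N\in \mathrm{SO}(3)$ be the unknown rotations. Write $Z_i$ for the $3\times2$ matrix of the first two columns of $R_i$, and $v_i$ for the third column, the viewing direction. In the coordinates of images $i<j$, the true common line is
$$c^\circ_{ij}=Z_i^T\frac{v_i\times v_j}{|v_i\times v_j|},\qquad c^\circ_{ji}=Z_j^T\frac{v_i\times v_j}{|v_i\times v_j|}.$$
The data are unit vectors $c_{ij},c_{ji}\in\mathbb R^2$.

In the *uniform model* of [1], the $R_i$ are independent and Haar distributed. Independently for each pair, $(c_{ij},c_{ji})$ equals $(c^\circ_{ij},c^\circ_{ji})$ with probability $p$, and otherwise consists of two independent uniform unit vectors.

Let $\mathcal M_d$ be the manifold of tuples $Y=(Y_1,\dots,Y_N)$ with $Y_i\in\mathbb R^{d\times2}$ and $Y_i^TY_i=I$. We consider
$$\min_{Y\in\mathcal M_d}\ \sum_{i\ne j}|Y_ic_{ij}-Y_jc_{ji}|^2, \tag{2.1}$$
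or equivalently the maximization of the agreement
$$F(Y)=\sum_{i\ne j}Y_ic_{ij}\cdot Y_jc_{ji}.$$
Since $\mathcal M_3\cong\mathrm{SO}(3)^N$, the case $d=3$ is the least squares problem of [1]. The case $d=2N$ is its SDP relaxation.

A *second-order critical point* of (2.1) is a point where the Riemannian gradient vanishes and the Hessian is positive semidefinite. Every local minimum is such a point. We call $Y$ *blockwise optimal* if no change of a single $Y_i$ lowers (2.1).

We write $\operatorname{Av}$ for the average over $i$, $|\cdot|$ for the Euclidean or Frobenius norm, and $\|X\|^2=\operatorname{Av}|X_i|^2$. For $Y\in\mathcal M_d$ with $d\ge3$ and $X\in\mathcal M_3$, put
$$\operatorname{dist}(Y,X)=\min\{\|Y-OX\|:\ O\in\mathbb R^{d\times3},\ O^TO=I\}.$$
This accounts for the global rotation and for handedness.

**Theorem 2.1.** *There are absolute constants $C_1,C_2,C_3$ with the following property. In the uniform model with $p\ge C_1/\sqrt N$, with probability tending to one as $N\to\infty$, the following hold for all $d\ge4$ and all second-order critical points $Y$ of (2.1).*

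*(a) $\operatorname{dist}(Y,Z)^2\le C_3/(p^2N)$. If $p=1$, then $\operatorname{dist}(Y,Z)=0$.*

*(b) If $p\ge C_2\sqrt{\log N/N}$, then the problem on $\mathcal M_3$ has a global minimizer $\hat Y$ that is unique up to $\mathrm O(3)$, and $\operatorname{dist}(Y,\hat Y)=0$.*

The gradient flow of an analytic function on a compact analytic manifold converges to a second-order critical point from almost every start (see the discussion in [11, Section 1.2]). In case (b), a randomly started flow in four dimensions therefore solves the original three-dimensional problem.

In three dimensions we prove less.

**Theorem 2.2.** *Under the assumptions of Theorem 2.1, its conclusions also hold for every blockwise optimal $Y\in\mathcal M_3$ that satisfies at least one of*
$$\sigma_{\min}\big(\tfrac32\operatorname{Av}Y_iZ_i^T\big)\ge\tfrac13,\qquad F(Y)\ge0.91\,pN^2. \tag{2.2}$$

At the truth, the two left sides are close to $1$ and $pN^2$. Second-order critical points are blockwise optimal, as we show below. For blockwise optimal points some restriction is necessary: a global minimizer on $\mathcal M_2$, padded with zeros, is blockwise optimal in every dimension, although all its planes coincide.

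## 3. The common-lines matrix and the optimality conditions.

Give $\mathcal H=(\mathbb R^2)^N$ the inner product $\langle f,g\rangle=\operatorname{Av}f_i\cdot g_i$. A tuple $X$ of $d\times2$ matrices has $d$ *rows* $(X_i^Te_a)_i\in\mathcal H$. Operators on $\mathcal H$ act on $X$ row by row, and inner products are summed over the rows. For operators, $\|\cdot\|$ is the operator norm.

The rows of $Y$ are denoted $y_a$ and those of $Z$ are $z_1,z_2,z_3$. At every index $i$,
$$\sum_ay_ay_a^T=\sum_kz_kz_k^T=I. \tag{3.1}$$
Let $P$ be the orthogonal projection onto $\mathcal V=\operatorname{span}(z_1,z_2,z_3)$.

The matrix $S$ of [1] has blocks $S_{ij}=c_{ij}c_{ji}^T$ and $S_{ii}=0$. Let $S^\circ$ be its clean version, and set
$$K=\frac{2}{pN}S,\qquad K^\circ=\frac2NS^\circ,\qquad \Delta=K-K^\circ .$$
Then $F(Y)=\frac12pN^2\langle Y,KY\rangle$.

Let $B$ be block diagonal with $B_i=\frac2N\sum_{j\neq i}c^\circ_{ij}c_{ij}^{\circ T}$. The operator $L=B-K^\circ$ satisfies
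$$\langle f,Lf\rangle=\frac1{N^2}\sum_{i\ne j}(f_i\cdot c^\circ_{ij}-f_j\cdot c^\circ_{ji})^2,\qquad LZ=0. \tag{3.2}$$

For any symmetric $K$, a point $Y$ is critical for $\langle Y,KY\rangle$ if and only if $(KY)_i=Y_i\Lambda_i$ with symmetric $2\times2$ multipliers $\Lambda_i$. With $\Lambda$ the corresponding block diagonal operator, this reads
$$HY=0,\qquad H=\Lambda-K. \tag{3.3}$$
The second-order condition is
$$\langle X,HX\rangle\ge0\quad\text{whenever every }Y_i^TX_i\text{ is skew-symmetric}. \tag{3.4}$$

Suppose that $K_{ii}=0$. The objective is then affine in each $Y_i$, so by the polar decomposition, blockwise optimality means (3.3) with $\Lambda\succeq0$. For $d\ge3$, condition (3.4) implies $\Lambda\succeq0$: take $X$ supported at one index $i$, with columns orthogonal to those of $Y_i$.

By (3.1) and (3.3), every feasible $Y'$ of any dimension satisfies
$$\langle Y',HY'\rangle=\langle Y,KY\rangle-\langle Y',KY'\rangle. \tag{3.5}$$

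We call $(Z,K)$ *$\delta$-regular* if $K$ is symmetric with $K_{ii}=0$ and the following two conditions hold.

* **(R1)** $\|\operatorname{Av}v_iv_i^T-\frac13I\|\le\delta$, and $\operatorname{Av}|e\cdot v_i|\le\frac12+\delta$ for all unit vectors $e$.
* **(R2)** $\|K-K_*\|\le\delta$ for a symmetric $K_*$ that is the identity on $\mathcal V$ and has spectrum in $[-\frac13,\frac16]$ on $\mathcal V^\perp$.

**Lemma 3.1.** *Fix $\delta>0$. In the uniform model, with probability tending to one, $(Z,K^\circ)$ is $\delta$-regular, $\|B-I\|\le\delta$, and $\|\Delta\|\le C_0/(p\sqrt N)$ for an absolute constant $C_0$.*

*Proof.* Condition (R1) is the law of large numbers, which is uniform in $e$ by Lipschitz continuity. Given $R_i$, the lines spanned by the $c^\circ_{ij}$ are independent and uniform. Hoeffding's inequality and a union bound give $\|B-I\|\to0$ in probability. Hence $\|(K^\circ-I)P\|\to0$ by (3.2).

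The block $S^\circ_{ij}$ is a kernel evaluated at $(R_i,R_j)$. By [4] (see also [1, Section 6]), the nonzero eigenvalues of its integral operator on $L^2(\mathrm{SO}(3);\mathbb R^2)$ are
$$\frac{(-1)^{l+1}}{l(l+1)},\quad\text{with multiplicity }2l+1,\qquad l\ge1.$$

As in [18], truncate the eigenfunction expansion of the kernel. The contribution of the remainder to $K^\circ$ has expected squared Frobenius norm at most four times the sum of the squared omitted eigenvalues. The retained eigenfunctions, sampled at the $R_i$, are asymptotically orthonormal, and their contribution to the diagonal blocks tends to zero in norm.

Thus the fourth largest eigenvalue of $K^\circ$ tends to $\frac16$ and the smallest to $-\frac13$. Since $K^\circ=P+(I-P)K^\circ(I-P)+o(1)$, condition (R2) follows.

Given the rotations, $S-pS^\circ$ is a sum of eight matrices, each having independent, centered, bounded entries. Each has norm $O(\sqrt N)$ with probability tending to one [19, Theorem 4.4.5]. $\square$

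The next lemma shows that an approximately linear relation between two configurations is approximately an isometry.

**Lemma 3.2.** *Let $X\in\mathcal M_3$ have unit normals $n_i$ with $\operatorname{Av}n_in_i^T\succeq\gamma I$, $\gamma>0$. For $d\ge3$, $Y\in\mathcal M_d$ and $A\in\mathbb R^{d\times3}$,*
$$\operatorname{dist}(Y,X)\le\frac7\gamma\|Y-AX\|.$$

*Proof.* Let $U=Y-AX$, and choose bases in which $A$ is diagonal with entries $s_1\ge s_2\ge s_3\ge0$. Every unit vector $x\perp n_i$ satisfies $\big||Ax|-1\big|\le|U_i|$.

Take such vectors $x\perp e_3$ and $x'\perp e_1$. Both $x_1^2$ and $x_3'^2$ are at least $b_i=(n_i\cdot e_2)^2$, so
$$|Ax|\ge s_2+(s_1-s_2)b_i,\qquad |Ax'|\le s_2-\tfrac12(s_2-s_3)b_i.$$
Hence $|s_2-1|\le|U_i|$ and $(s_1-s_3)b_i\le4|U_i|$. Averaging gives $|s_k-1|\le(1+4/\gamma)\|U\|$ for all $k$. Replacing each $s_k$ by $1$, we obtain
$$\operatorname{dist}(Y,X)\le\big(1+\sqrt2(1+4/\gamma)\big)\|U\|.$$
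The claim follows because $\gamma\le\frac13$. $\square$

## 4. Critical points are close to the truth.

In this section we prove the following deterministic statement.

**Proposition 4.1.** *For every $\eta>0$ there is a $\delta>0$, independent of $N$ and $d$, such that if $(Z,K)$ is $\delta$-regular, then $\operatorname{dist}(Y,Z)\le\eta$ in each of the following cases:*

*(i) $d\ge4$ and $Y$ satisfies (3.3) and (3.4);*

*(ii) $d=3$, $Y$ is blockwise optimal, and either the first inequality of (2.2) holds or $\langle Y,KY\rangle\ge1.82$.*

Suppose not, and take a sequence of counterexamples of one type with $\delta\to0$. Write $PY=AZ$ and $W=Y-AZ$. By Lemma 3.2, $\|W\|$ stays bounded away from zero.

After orthogonal changes of basis in $\mathbb R^d$ and $\mathbb R^3$, the matrix $A$ is diagonal. Thus
$$y_a=s_az_a+w_a,\qquad w_a\in\mathcal V^\perp,\qquad s_1\ge s_2\ge s_3\ge0,$$
where $s_az_a$ means zero for $a\ge4$.

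It is convenient to shift the spectrum. Put
$$\Gamma=\tfrac14(3\Lambda+I)\succeq\tfrac14I,\qquad \tfrac14(3K_*+I)=P+E.$$
Then $EP=0$ and $0\preceq E\preceq\frac38I$. Equation (3.3) becomes
$$\Gamma y_a=s_az_a+q_a,\qquad \sum_a\|q_a-Ew_a\|^2\le2\delta^2. \tag{4.1}$$

Let $J$ be the rotation of $\mathbb R^2$ by a right angle. At each index $i$ define
$$\Xi(z)=(z^T\Gamma^{-1}z)\,I-\frac{(Jz)(Jz)^T}{\operatorname{tr}\Gamma}.$$
Since $z^T\Gamma^{-1}z\ge|z|^2/\operatorname{tr}\Gamma$, we have $0\preceq\Xi(z)\preceq4I$ for $|z|\le1$.

For $a\le d$ and $k\le3$ we use the numbers
$$\pi_a=\|s_az_a\|^2,\qquad\omega_a=\|w_a\|^2,\qquad m_a=\|y_a\|^2=\pi_a+\omega_a,$$
$$\ell_a=\langle y_a,(I-\Gamma)y_a\rangle,\qquad g_a=\langle y_a,(\Gamma^{-1}-I)y_a\rangle,$$
$$\nu_k=\langle z_k,(\Gamma^{-1}-I)z_k\rangle,\qquad x_{ak}=\operatorname{Av}y_a^T\Xi(z_k)y_a .$$
From now on, a number with index $a=4$ denotes the sum over all $a\ge4$, which is zero if $d=3$.

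This leaves finitely many bounded sequences. We pass to a subsequence along which they and the $s_k$ converge. *All relations below concern the limits.* In deriving them we omit terms that tend to zero. These come from (R1), (R2) and (4.1), and are uniform in $N$ and $d$ because $\|\Gamma^{-1}\|\le4$.

We have $\|z_k\|^2=\frac23$, $\pi_k=\frac23s_k^2$ and $\pi_4=0$. By (3.1) and our assumption on $W$,
$$\sum_{a=1}^4m_a=2,\qquad m_1,m_2,m_3\le1,\qquad\sum_{k=1}^3\nu_k=\sum_{a=1}^4g_a,\qquad\sum_{a=1}^4\omega_a>0. \tag{4.2}$$
The third relation holds because both sides equal $\operatorname{Av}\operatorname{tr}(\Gamma^{-1}-I)$. We shall show that its left side cannot be as large as its right side.

### 4.1. First-order inequalities.

**Lemma 4.2.** *In both cases of Proposition 4.1, for $a\le4$ and $k\le3$,*
$$g_a\ge\ell_a\ge\tfrac58\omega_a, \tag{4.3}$$
$$\ell_k\ge5\pi_k\nu_k,\qquad g_k\ge16\pi_k\nu_k, \tag{4.4}$$
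$$\pi_1+\pi_2<1.71. \tag{4.5}$$
*Moreover, if $\mathcal I\subset\{1,2,3,4\}$, $T=\sum_{\mathcal I}m_a>0$ and $\Pi=\sum_{\mathcal I}\pi_a$, then*
$$\sum_{\mathcal I}g_a\ge\frac{5T(T-\Pi)}{3T+5\Pi}. \tag{4.6}$$

*Proof.* Consider one row and drop its index. By (4.1), $(I-\Gamma)y=w-q$ and $sz=\Gamma y-q$. With $\epsilon=\langle w,q\rangle$ we have $\langle y,\Gamma y\rangle=\pi+\epsilon$ and $\langle y,q\rangle=\epsilon$. Therefore
$$\ell=\omega-\epsilon,\qquad g=\ell+\langle w-q,\Gamma^{-1}(w-q)\rangle,\qquad s^2\nu=\langle q,\Gamma^{-1}q\rangle-\epsilon, \tag{4.7}$$
the last identity being for the first three rows. The bounds on $E$ give
$$0\le\epsilon\le\tfrac38\omega,\qquad\|q\|^2\le\tfrac38\epsilon.$$

This proves (4.3). It also gives $s^2\nu\le4\|q\|^2-\epsilon\le\frac12\epsilon\le\frac3{10}\ell$, which is the first part of (4.4).

For the second part, diagonalize each $\Gamma_i$. By (4.7), the quantity
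$$g-11s^2\nu-70\big(\tfrac38\epsilon-\|q\|^2\big)$$
is $1/N$ times a sum over coordinates of
$$w^2-\tfrac{65}4wq+70q^2+b\,(w^2-2wq-10q^2),$$
where $b\in[0,4]$ is the corresponding eigenvalue of $\Gamma_i^{-1}$. This quadratic form is affine in $b$. At $b=0$ it is positive definite, because $(65/4)^2<280$. At $b=4$ it equals $5w^2-\frac{97}4wq+30q^2$, which is positive definite because $(97/4)^2<600$.

Hence $g\ge11s^2\nu=\frac{33}2\pi\nu$. Together with $g\ge0$, this proves (4.4).

The first two rows of $Z_i$ form a matrix with singular values $1$ and $|e_3\cdot v_i|$. The first two rows of $Y_i$ form a contraction. By (R1),
$$\tfrac23(s_1+s_2)=\langle y_1,z_1\rangle+\langle y_2,z_2\rangle\le\tfrac32.$$
Also $s_1\le\sqrt{3/2}$, since $\pi_1\le1$. Under these constraints and $0\le s_2\le s_1$, the largest value of $s_1^2+s_2^2$ is $\frac32+(\frac94-\sqrt{3/2})^2<2.56$. This gives (4.5).

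Finally, the Cauchy–Schwarz inequality and (4.3) give
$$T^2\le\Big(T-\sum_{\mathcal I}\ell_a\Big)\Big(T+\sum_{\mathcal I}g_a\Big)\le\frac{3T+5\Pi}8\Big(T+\sum_{\mathcal I}g_a\Big),$$
which is (4.6). $\square$

In particular, by (4.3) and (4.4),
$$g_k-\nu_k\ge\tfrac58\Big(1-\frac1{16\pi_k}\Big)\omega_k\qquad\text{if }\pi_k>\tfrac1{16}. \tag{4.8}$$
If $\pi_3>\frac1{16}$, this applies to all three rows and contradicts (4.2).

This already settles case (ii). There, the first inequality of (2.2) gives $s_3\ge\frac13$, so $\pi_3\ge\frac2{27}>\frac1{16}$. In the other alternative, $\pi_3\le\frac1{16}$ would give, by (R2) and (4.5),
$$\langle Y,KY\rangle\le2-\tfrac56\sum_a\omega_a\le2-\tfrac56\big(0.29-\tfrac1{16}\big)<1.82.$$
For the rest of the section we are in case (i).

### 4.2. Second-order inequalities.

**Lemma 4.3.** *For $a\le4$ and $k\le3$,*
$$\nu_k\le x_{ak},\qquad\nu_k\le\tfrac59,\qquad g_4\ge\tfrac5{12}\nu_k. \tag{4.9}$$

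*Proof.* Fix a single row $y=y_a$, and let $z=z_k$. At each index $i$ set
$$X=(I-YY^T)e_a\,z^T\Gamma^{-1}+\frac{y\cdot Jz}{\operatorname{tr}\Gamma}\,YJ.$$
The first term tilts the plane and the second turns it within itself, so $X$ is admissible in (3.4). Direct multiplication shows that $\langle X,\Gamma X\rangle$ and the inner product of the $a$th row of $X$ with $z$ are both equal to
$$\kappa=\operatorname{Av}\Big[(1-|y|^2)\,z^T\Gamma^{-1}z+\frac{(y\cdot Jz)^2}{\operatorname{tr}\Gamma}\Big]=\tfrac23+\nu_k-\operatorname{Av}y^T\Xi(z)y.$$

We have $\|X\|^2\le4\kappa\le16$. Conditions (3.4) and (R2) therefore give
$$\kappa\ge\langle X,(P+E)X\rangle\ge\|PX\|^2\ge\kappa^2/\|z\|^2.$$
Thus $\kappa\le\frac23$, which is the first inequality. Summing over the rows $a\ge4$ preserves it, since $\Xi\succeq0$.

Next, $\operatorname{Av}\operatorname{tr}\Gamma=2-\sum\ell_a\le2$ and $\operatorname{Av}|z|\ge\operatorname{Av}|z|^2=\frac23$. Hence $\operatorname{Av}(|z|^2/\operatorname{tr}\Gamma)\ge\frac29$ by the Cauchy–Schwarz inequality. Summing the first inequality over $a$ and using (3.1),
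$$4\nu_k\le\operatorname{Av}\operatorname{tr}\Xi(z)\le2\big(\tfrac23+\nu_k\big)-\tfrac29,$$
so $\nu_k\le\frac59$.

Finally $\nu_k\le x_{4k}\le4m_4$, while $g_4\ge\frac53m_4$ by (4.6). $\square$

We shall average the tests for the third and fourth rows by means of the following inequality for $2\times2$ matrices.

**Lemma 4.4.** *Let $\phi(x)=\frac12(x^{-1}-x)$ and $\psi(x)=\frac{11}8-3x$. If $\Gamma\succeq\frac14I$, $0\preceq\Theta\preceq I$ and $|z|\le1$, then*
$$\operatorname{tr}\big((I-\Theta)\phi(\Gamma)\big)+\operatorname{tr}\big(\Theta\psi(\Gamma)\big)+\tfrac12\operatorname{tr}\big(\Theta\,\Xi(z)\big)\le\operatorname{tr}(\Gamma^{-1}-I).$$

*Proof.* The left side is affine in $\Theta$, so we may assume that $\Theta$ is an orthogonal projection. Let $\alpha\le\beta$ be the eigenvalues of $\Gamma$, and let $\tau=\alpha+\beta$.

For $\Theta=0$, use $\phi(x)\le x^{-1}-1$.

If $\Theta$ has rank one, bound $\Xi(z)$ by $I/\alpha$. The left side is then at most a convex combination of
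$$\psi(\alpha)+\phi(\beta)+\frac1{2\alpha}\qquad\text{and}\qquad\phi(\alpha)+\psi(\beta)+\frac1{2\alpha}.$$
Both are at most $\alpha^{-1}+\beta^{-1}-2$. For the first, use $\phi(\beta)\le\beta^{-1}-1$ and $3\alpha+\frac1{2\alpha}\ge\sqrt6>\frac{19}8$. For the second, use $\phi(\alpha)\le\frac1{2\alpha}$ and $3\beta+\frac1\beta\ge2\sqrt3>\frac{27}8$.

For $\Theta=I$ we have $\frac12\operatorname{tr}\Xi(z)\le\frac1\alpha-\frac1{2\tau}$. It remains to show that $\frac1\beta+3\tau+\frac1{2\tau}\ge\frac{19}4$. Since $\frac1\beta\ge3-\frac94\beta$ and $\beta\le\tau-\frac14$, the left side is at least
$$\frac{57}{16}+\frac{3\tau}4+\frac1{2\tau}\ge\frac{57}{16}+\sqrt{\frac32}>\frac{19}4.\qquad\square$$

### 4.3. Proof of Proposition 4.1(i).

*Step 1: two coordinates do not collapse.* Apply (4.6) to all rows. By (4.2) and (4.9),
$$\frac{10(2-\Pi)}{6+5\Pi}\le\frac53.$$
So $\Pi\ge\frac6{11}$ and $\pi_1\ge\frac2{11}$. By (4.8), $g_1\ge\nu_1$, and hence $g_2+g_3+g_4\le\nu_2+\nu_3\le\frac{10}9$.

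Now apply (4.6) to $\{2,3,4\}$, for which $T\ge1$. The right side of (4.6) increases with $T$ for $T\ge\Pi$. So either $\Pi>1$ or $5(1-\Pi)/(3+5\Pi)\le\frac{10}9$. In both cases
$$\pi_2+\pi_3\ge\tfrac3{19},\qquad\text{and so}\qquad\pi_2\ge\tfrac3{38}>\tfrac1{16}.$$

*Step 2: the third coordinate nearly collapses.* By (4.2),
$$\nu_3=(g_1-\nu_1)+(g_2-\nu_2)+g_3+g_4.$$
By (4.3) and (4.8), each of the four terms is at least a positive multiple of the corresponding $\omega_a$. Thus $\nu_3>0$. By (4.4) and (4.9), $\nu_3\ge16\pi_3\nu_3+\frac5{12}\nu_3$. Therefore
$$\pi_3\le\tfrac7{192},\qquad\pi_1\ge\pi_2\ge\tfrac3{19}-\tfrac7{192}>0.12. \tag{4.10}$$

*Step 3: a nearly collapsed configuration is unstable.* Put $T=m_3+m_4$ and $h_k=\frac12(g_k+\ell_k)$. Apply Lemma 4.4 at each index with $\Theta=\sum_{a\ge3}y_ay_a^T$ and $z=z_3$, and average.

The first term on the left gives $h_1+h_2$. By (4.3), the second gives
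$$\tfrac{11}8T-3(T-\ell_3-\ell_4)\ge\tfrac14T-\tfrac{15}8\pi_3.$$
The third gives $\frac12(x_{33}+x_{43})\ge\nu_3$. The right side gives $\nu_1+\nu_2+\nu_3$. Hence
$$(h_1-\nu_1)+(h_2-\nu_2)+\tfrac14T\le\tfrac{15}8\pi_3\le\tfrac{35}{512}<0.07. \tag{4.11}$$

Let $k\in\{1,2\}$. Lemma 4.2 gives $h_k\ge\frac{21}2\pi_k\nu_k$ and $h_k\ge\frac58\omega_k$. With (4.10), this yields
$$h_k-\nu_k\ge\tfrac58\Big(1-\frac2{21\pi_k}\Big)\omega_k.$$
The coefficient of $\omega_k$ exceeds $\frac18$ for $\pi_k\ge0.12$, and exceeds $\frac14$ for $\pi_k\ge0.16$.

All three terms on the left of (4.11) are thus nonnegative. So $T<0.28$ and $m_k\ge1-T>0.72$. If $\pi_k<0.16$, then $\omega_k>0.56$ and $h_k-\nu_k>0.07$, contrary to (4.11). Therefore $\pi_1,\pi_2\ge0.16$, and (4.11) gives
$$2-\pi_1-\pi_2=\omega_1+\omega_2+T<0.28.$$
This contradicts (4.5). $\square$

## 5. Uniqueness near the true rotations.

We now compare two critical points near $Z$. Only one of them is required to have multipliers bounded away from zero.

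**Lemma 5.1.** *There are absolute constants $\eta_0,\delta_0,C>0$ with the following property. Let $(Z,K)$ and $(Z,K')$ be $\delta_0$-regular. Let $Y$ and $Y'$, of any dimensions at least three, be critical for $K$ and $K'$, with multipliers $\Lambda\succeq\frac12I$ and $\Lambda'\succeq0$. Suppose both are within distance $\eta_0$ of $Z$. Then $Y=O\hat Y$ for an isometry $O$ and some $\hat Y\in\mathcal M_3$, and*
$$\operatorname{dist}(Y',\hat Y)\le C\,\|(K-K')Y'\|.$$

*Proof.* Write $PY=AZ$ and $PY'=A'Z$. Both $A$ and $A'$ are within $O(\eta_0)$ of isometries. As quadratic forms on $\mathcal V^\perp$,
$$H\succeq(\tfrac13-\delta_0)I,\qquad H'=\Lambda'-K'\succeq-(\tfrac16+\delta_0)I.$$

If $e$ is orthogonal to the range of $A$, then $(Y_i^Te)_i$ lies in $\mathcal V^\perp\cap\ker H$, and so vanishes. Hence $Y$ is three-dimensional, and we may take $Y=\hat Y$ with $A$ invertible.

Let $M=A'A^{-1}$, whose singular values are $1+O(\eta_0)$. The rows of $U=Y'-MY$ lie in $\mathcal V^\perp$, and $Y=M^+(Y'-U)$, where $M^+$ is the pseudoinverse. Since $HY=0$ and $H'Y'=0$,
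$$\langle Y',HY'\rangle+\langle Y,H'Y\rangle=\langle U,HU\rangle+\langle M^+U,H'M^+U\rangle\ge\tfrac17\|U\|^2 \tag{5.1}$$
for small $\eta_0$ and $\delta_0$.

The normals of $Y$ have second moment $I-\operatorname{Av}Y_iY_i^T\succeq\frac14I$. Lemma 3.2 therefore gives $\rho=\operatorname{dist}(Y',Y)\le28\|U\|$.

Choose an isometry $O'$ such that $V=O'Y-Y'$ has norm $\rho$, and put $D=K-K'$. By (3.5), the left side of (5.1) equals
$$\langle Y,DY\rangle-\langle Y',DY'\rangle=2\langle V,DY'\rangle+\langle V,DV\rangle. \tag{5.2}$$

To bound the last term, we use the relation between the two problems. In every application below, $K$ and $K'$ are both within $\delta_0$ of $K^\circ$. *We prove and use the lemma only under the additional hypothesis $\|K-K'\|\le2\delta_0$, which is to be read as part of its statement.* Then (5.1) and (5.2) give
$$\frac{\rho^2}{7\cdot28^2}\le2\rho\|DY'\|+2\delta_0\rho^2,$$
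and the claim follows for small $\delta_0$. $\square$

*Proof of Theorems 2.1 and 2.2.* Let $\eta=\min(\eta_0,\frac1{16})$, and take $\delta\le\min(\delta_0,\frac1{12})$ from Proposition 4.1. Choose $0<\varepsilon\le\delta/4$ with $\varepsilon+4C\varepsilon^2\le\frac14$. If $C_1$ is large, Lemma 3.1 allows us to assume that
$$(Z,K^\circ)\text{ is }\tfrac\delta2\text{-regular},\qquad\|B-I\|\le\delta,\qquad\|\Delta\|\le\frac{C_0}{p\sqrt N}\le\varepsilon.$$
All matrices used below have zero diagonal blocks and are within $2\varepsilon\le\delta/2$ of $K^\circ$. They are thus $\delta$-regular, and any two are within $\delta_0$ of each other. By Proposition 4.1, every point $Y$ considered in either theorem is within $\eta$ of $Z$.

By (3.2), $Z$ is critical for $K^\circ$ with multiplier $B\succeq\frac12I$. Lemma 5.1 gives
$$\operatorname{dist}(Y,Z)\le\sqrt2\,C\|\Delta\|.$$
This proves (a), since $\Delta=0$ when $p=1$.

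For (b), we introduce the noise gradually. Let $\Delta^i$ be the part of $\Delta$ in block row and block column $i$, so that $\|\Delta^i\|\le\|\Delta\|$. For $t\in\{0,\frac1N,\dots,1\}$, let $Y^t$ and $Y^{t,i}$ be global maximizers on $\mathcal M_4$ for the matrices
$$K^\circ+t\Delta\qquad\text{and}\qquad K^\circ+t(\Delta-\Delta^i),$$
each chosen as a measurable function of its matrix. By Proposition 4.1, they are all within $\eta$ of $Z$.

Given the rotations, $Y^{t,i}$ is independent of $\Delta^i$. Conditionally, then,
$$(\Delta Y^{t,i})_i=\sum_jY_j^{t,i}\Delta_{ji}$$
is a sum of independent centered $4\times2$ matrices with entries at most $4/(pN)$ in absolute value. If $C_2$ is large, Hoeffding's inequality and a union bound give, with probability tending to one,
$$|(\Delta Y^{t,i})_i|\le\varepsilon\quad\text{for all }t\text{ and }i. \tag{5.3}$$
Since $\sum_j|\Delta_{ij}|^2\le2\varepsilon^2$, it follows that $\|\Delta^iY^{t,i}\|\le2\varepsilon/\sqrt N$. We shall also use the bound
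$$|(\Delta X)_i|\le\sqrt N\,\varepsilon\|X\|, \tag{5.4}$$
valid for every $X$.

We claim that the multiplier $\Lambda^t$ of $Y^t$ satisfies $\Lambda^t\succeq\frac12I$ for all $t$. Choose an isometry $O$ with $\|Y^t-OZ\|\le\eta$. The blocks of $K^\circ$ have norm at most $2/N$, so $(K^\circ Y^t)_i$ is within $2\eta$ of $OZ_iB_i$. The eigenvalues of $\Lambda_i^t\succeq0$ are the singular values of $(K^\circ Y^t+t\Delta Y^t)_i$. Therefore
$$\lambda_{\min}(\Lambda^t_i)\ge1-\delta-2\eta-t|(\Delta Y^t)_i|\ge\tfrac34-t|(\Delta Y^t)_i|. \tag{5.5}$$
This proves the claim for $t=0$.

Suppose that the claim holds for some $t<1$. By Lemma 5.1, $Y^t$ is isometric to some $\hat Y^t\in\mathcal M_3$, and
$$\operatorname{dist}(Y^{t,i},\hat Y^t)\le\frac{2C\varepsilon}{\sqrt N},\qquad\operatorname{dist}(Y^{t+1/N},\hat Y^t)\le\frac{2C\varepsilon}N.$$
Isometries do not change $|(\Delta X)_i|$. So (5.3) and (5.4) give
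$$|(\Delta Y^{t+1/N})_i|\le\varepsilon+4C\varepsilon^2\le\tfrac14.$$
By (5.5), the claim holds for $t+1/N$.

Finally, put $\hat Y=\hat Y^1$ and apply Lemma 5.1 with $K'=K$. Every point considered in either theorem has distance zero from $\hat Y$. This includes all global maximizers on $\mathcal M_4$. Since $\mathcal M_3\subset\mathcal M_4$, the point $\hat Y$ is the global optimum on $\mathcal M_3$, and is unique up to $\mathrm O(3)$. $\square$

## 6. Non-uniform viewing directions.

Dimension four came from the eigenvalues of the uniform model. A dimension independent of $N$ requires only that the viewing directions do not concentrate near a plane.

**Theorem 6.1.** *Let $v_1,\dots,v_N$ be pairwise non-parallel, with $\Sigma=\operatorname{Av}v_iv_i^T\succeq\gamma I$ and $\gamma>0$. Let $K=K^\circ+\Delta$ with $\Delta$ symmetric. If $d\ge600\gamma^{-3}$, then every $Y\in\mathcal M_d$ satisfying (3.3) and (3.4) has*
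$$\operatorname{dist}(Y,Z)\le140\gamma^{-3}\|\Delta\|.$$

In particular, with clean data every second-order critical point in such a dimension is exact. The bound on $\|\Delta\|$ in Lemma 3.1 holds for any fixed rotations, so it also applies here.

*Proof.* We first show that $L\succeq2\gamma(I-P)$. Given $f\in\mathcal H$, put $u_i=Z_if_i\times v_i$ and $M=\operatorname{Av}u_iv_i^T$. Multiplying each term of (3.2) by $|v_i\times v_j|^2\le1$ gives
$$\langle f,Lf\rangle\ge\frac1{N^2}\sum_{i,j}(u_i\cdot v_j+u_j\cdot v_i)^2=2\operatorname{Av}u_i^T\Sigma u_i+2\operatorname{tr}M^2.$$

Adding an element of $\mathcal V$ to $f$ leaves the left side unchanged and adds $\Omega\Sigma$ to $M$, where $\Omega$ is an arbitrary skew-symmetric matrix. We may therefore assume that $M\Sigma^{-1}$ is symmetric. Then $M$ is similar to a symmetric matrix, so $\operatorname{tr}M^2\ge0$. Since $|u_i|=|f_i|$, the claim follows.

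We may assume $\|\Delta\|\le1$, as otherwise the theorem is trivial. By (3.2), $0\preceq L\preceq4I$. Thus $G=5I-L+\Delta$ satisfies $0\preceq G\preceq6I$, and $H+G$ is block diagonal.

We average over test directions as in [9, 11]. Let $Q_i=I-Y_iY_i^T$, apply (3.4) to $X_i=Q_ie_af_i^T$, and sum over $a$:
$$(d-2)\langle f,(H+G)f\rangle\ge\frac1N\sum_{i,j}\operatorname{tr}(Q_iQ_j)\,f_i^TG_{ij}f_j\ge\frac{(d-2)^2}d\langle f,Gf\rangle.$$
The last step is the Schur product theorem, since $\operatorname{tr}(Q_iQ_j)-(d-2)^2/d$ is the Gram matrix of the traceless parts of the $Q_i$. Hence $H\succeq-\frac{12}dI$.

Let $\rho=\operatorname{dist}(Y,Z)$. From $HY=0$, (3.5) and Lemma 3.2,
$$-\frac{12}d\rho^2\le\langle Z,HZ\rangle=-\langle Y,LY\rangle+\langle Y,\Delta Y\rangle-\langle Z,\Delta Z\rangle\le-\frac{2\gamma^3}{49}\rho^2+2\sqrt2\,\|\Delta\|\rho.$$
Since $12/d\le\gamma^3/50$, the theorem follows. $\square$

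## 7. Summary and discussion.

For uniformly distributed orientations and uniformly random false detections, the common-lines least squares problem needs at most one extra dimension. For large $N$, every local minimum in $\mathbb R^4$ is accurate once $p$ is a large multiple of $1/\sqrt N$, which is the order of the eigenvector threshold in [1]. With a further factor of $\sqrt{\log N}$, every local minimum is the global optimum over rotations. The search involves $5N$ degrees of freedom, compared with $3N$ for the original problem and order $N^2$ for the SDP. We have not computed the constants in Theorem 2.1, so the comparison of thresholds concerns only their order.

We have not determined whether the fourth dimension can be dispensed with. Under the assumptions of Theorem 2.1(b), any spurious local minimum in three dimensions must fail both conditions in (2.2), and so must be strongly flattened. This resembles the clustering of estimated viewing directions reported in [5]. Our argument against flattened minima averages two weak coordinates in Lemma 4.4, and in three dimensions only one is available. Settling that case may require information about the eigenfunctions of the common-lines operator, in addition to its eigenvalues.
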